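# The Probability of a Desired Output in the Recurrent Random Neural Network

Claude

*Autonomous unpublished manuscript*

The output of a random neural network, the fraction of time that each neuron is excited, is itself random over any finite period. We ask how likely an open $n$-neuron network is to hold a desired output $y\in(0,1)^n$ for a long time $T$. Writing this probability as roughly $e^{-TC(y)}$, we find a sharp threshold at one half. If all $y_i\le 1/2$, then $C(y)$ is given exactly by a formula built from the signal flow equations. It is then convex in the weights and computable in polynomial time, and a multiplicative learning rule drives it to its global infimum. For every rational $c\in(1/2,1)$, by contrast, $C(c,\ldots,c)$ is not convex in the weights and is NP-hard to approximate, even for stable networks.

## 1 Introduction

The learning algorithm of Gelenbe (1993) adjusts the weights of a recurrent random network until its stationary excitation probabilities $q_i$ are close to desired values $y_i$. Later algorithms also work with the stationary equations (see Basterrech and Rubino 2016). A running network, however, does not display $q_i$. It displays the fraction of time that neuron $i$ has been excited, and this may come out equal to $y_i$ whatever the weights are. The model therefore has an error measure of its own: how improbable is it that the network actually produces the desired output?

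The product form does not answer this question, since it describes a single instant. Without inhibitory links the model is a Jackson network, for which explicit large deviation rates are known (Atar and Dupuis 1999; Ignatiouk-Robert 2000; see Puhalskii 2026 for generalized Jackson networks). Current fluctuations in such networks have also been computed from product-form eigenvectors (Harris *et al.* 2005; Chernyak *et al.* 2010). For wider classes of queueing systems there are existence theorems without explicit rates (Dupuis and Ellis 1995), and undecidability results for stationary rates of constrained walks that simulate counter machines (Gamarnik 2002). We know of no exact rate for networks in which neurons inhibit one another.

In this paper we obtain one, for open networks with a desired value in $(0,1)$ at every neuron. The formula holds for arbitrary recurrent excitation and inhibition when all $y_i\le1/2$. It also holds near the steady state of a stable network, and for all $y$ when no feedback loop contains inhibition. The matrix that controls its validity is the one inverted in Gelenbe's backpropagation step.

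The constant $1/2$ cannot be raised. Above it, two mutually inhibiting neurons may find it cheaper to take turns than to be active together. By coupling such pairs we show that the rate becomes NP-hard to approximate, although the potentials at any one instant are independent in steady state.

Section 2 defines the problem, Section 3 gives the formula and the threshold, and Section 4 derives a learning algorithm. The two probability estimates that we need are proved in the Appendix.

## 2 The Random Network Model

The state of the random network (RN) is the vector $k=(k_1,\ldots,k_n)$ of nonnegative integer potentials. Neuron $i$ is excited if $k_i>0$, and we write $s_i=s_i(k)=\mathbf 1[k_i>0]$. Positive and negative signals reach neuron $i$ from outside at Poisson rates $\Lambda_i$ and $\lambda_i$. While excited, it sends positive and negative signals to neuron $j\ne i$ at rates $w^+_{ij}$ and $w^-_{ij}$, losing one unit of potential each time. An arriving positive signal adds one unit, and a negative signal removes one if there is one to remove. Departures from the network act like external negative signals, so we include them in $\lambda_i$.

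A *link* is a positive weight, and an *exit* is a neuron with $\lambda_i+\sum_jw^-_{ij}>0$. We assume throughout that the network is *open*, in the following sense (paths of length zero are allowed):

- (O1) Every neuron can be reached along excitatory links from a neuron with $\Lambda_i>0$.
- (O2) From every neuron, an exit can be reached along excitatory links.

For $x\in(0,\infty)^n$ put

$$r_i=\sum_j(w^+_{ij}+w^-_{ij}),\qquad N_i(x)=\Lambda_i+\sum_jx_jw^+_{ji},\qquad D_i(x)=r_i+\lambda_i+\sum_jx_jw^-_{ji}.$$

**Theorem (Gelenbe 1989).** *If the signal flow equations*

$$q_i=N_i(q)/D_i(q),\qquad i=1,\ldots,n, \tag{2.1}$$

*have a solution $q\in(0,1)^n$, then the stationary distribution is $\prod_i(1-q_i)q_i^{k_i}$.*

We then call the network *stable*. Stability is assumed only where stated.

**2.1 The Cost of Holding an Output.** Start the network at $k=0$, and let $B_i(t)$ be the time that neuron $i$ spends excited during $[0,t]$. The network *holds* the output $y$ up to time $T$, with tolerance $\varepsilon$, on the event

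$$A_T(y,\varepsilon)=\{\,|B_i(t)-ty_i|\le\varepsilon T\ \text{ for all } i \text{ and all } t\le T\,\}.$$

The *cost* of $y\in(0,1)^n$ is

$$C(y)=\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ -\frac1T\log \text{Prob}[A_T(y,\varepsilon)]. \tag{2.2}$$

Our lower bounds on $C$ are proved with $\liminf$ in place of $\limsup$, so every result holds for either definition.

## 3 An Exact Formula for the Cost

Let

$$\theta_i(x)=D_i(x)-N_i(x)/x_i .$$

This is the amount by which $\lambda_i$ would have to be lowered for $x$ to solve 2.1. Our candidate for the cost is

$$J(y)=\max_{x\in(0,\infty)^n}\ \sum_i(y_i-x_i)\,\theta_i(x),\qquad y\in(0,1]^n. \tag{3.1}$$

Expanding the sum gives $(y-x)\cdot\theta(x)=R(y)-P(y,x)$, where

$$R(y)=\sum_i[\Lambda_i+(r_i+\lambda_i)y_i],$$

$$P(y,x)=\sum_i\Big[\frac{\Lambda_iy_i}{x_i}+\lambda_ix_i\Big]+\sum_{i,j}\Big[w^+_{ij}\frac{y_jx_i}{x_j}+w^-_{ij}x_ix_j+w^-_{ij}x_i(1-y_j)\Big]. \tag{3.2}$$

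**Lemma 1.** *For $y\in(0,1]^n$, the function $P(y,x)$ has a positive definite Hessian in the variables $\xi_i=\log x_i$, and it has a unique minimizer $x(y)$.*

*Proof.* $P$ is a nonnegative combination of exponentials of linear forms in $\xi$. The forms with positive coefficient include $-\xi_i$ when $\Lambda_i>0$, and $\xi_i-\xi_j$ when $w^+_{ij}>0$. By (O1) these span all linear forms, so the Hessian is positive definite.

On the set where $P(y,x)\le P(y,\mathbf 1)$, each term of 3.2 is at most $P(y,\mathbf 1)$. Along the paths in (O1), the terms $\Lambda_iy_i/x_i$ and $w^+_{ij}y_jx_i/x_j$ bound every $x_j$ away from zero. The terms $\lambda_ix_i$ and $w^-_{ij}x_ix_j$ then bound $x_i$ above at the exits, and the paths in (O2) carry an upper bound to every neuron. The set is therefore compact. □

Define the matrix

$$W_{ij}(x)=(w^+_{ij}-w^-_{ij}x_j)\,x_j/N_j(x).$$

At $x=q$ it is the matrix $W$ of Gelenbe (1993), whose algorithm obtains the gradient from $[\mathrm I-W]^{-1}$. We call $y\in(0,1]^n$ *regular* if the matrix with entries $|W_{ij}(x(y))|$, restricted to the index set $\{i:y_i<1\}$, has spectral radius less than 1.

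**Theorem 1.** *In an open RN, $C(y)\ge J(y)$ for every $y\in(0,1)^n$, and $C(y)=J(y)$ if $y$ is also regular. Each of the following conditions makes $y$ regular:*

1. *$y_i\le1/2$ for all $i$, or more generally $2y_i<1+x_i(y)$ for all $i$.*
2. *The network is stable and $y$ is close enough to $q$.*
3. *No directed cycle of links contains an inhibitory link.*

The proof runs the network backward in time, a method used for rare events by Anantharam *et al.* (1990). Let $Q(k,k')$ be the transition rates of the RN, and let $u$ be a positive function of the state with $\log u$ Lipschitz. The *dual chain* of $u$ jumps from $k$ to $k'$ at rate $Q(k',k)u(k')/u(k)$. Write $P_u(k)$ for its total jump rate. For $u(k)=x^k=\prod_ix_i^{k_i}$ the two chains are as follows, where $e_i$ is the $i$th unit vector.

| Jump of the RN | Rate | Jump of the dual | Rate |
|---|---|---|---|
| $e_i$ | $\Lambda_i$ | $-e_i$ | $\Lambda_is_i/x_i$ |
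| $-e_i$ | $\lambda_is_i$ | $e_i$ | $\lambda_ix_i$ |
| $e_j-e_i$ | $w^+_{ij}s_i$ | $e_i-e_j$ | $w^+_{ij}s_jx_i/x_j$ |
| $-e_i-e_j$ | $w^-_{ij}s_is_j$ | $e_i+e_j$ | $w^-_{ij}x_ix_j$ |
| $-e_i$ | $w^-_{ij}s_i(1-s_j)$ | $e_i$ | $w^-_{ij}x_i(1-s_j)$ |

The total rates are $R(s)$ and $P(s,x)$. Inhibition makes the rates of the RN quadratic in $s$, but those of the dual are affine in $s$. This is why an exact calculation is possible.

The following two estimates are proved in the Appendix.

**Proposition 1.** *Suppose that $u(0)=1$ and that $P_u(k)\le\ell(s(k))$ for all $k$, where $\ell$ is affine. Then $C(y)\ge R(y)-\ell(y)$ for all $y\in(0,1)^n$.*

**Proposition 2.** *If $y',y''\in(0,1]^n$ are regular and $y=(y'+y'')/2$ lies in $(0,1)^n$, then $C(y)\le[J(y')+J(y'')]/2$.*

*Proof of Theorem 1.* Let $x=x(y)$. Proposition 1 with $u(k)=x^k$ and $\ell=P(\cdot,x)$ gives $C(y)\ge J(y)$. For regular $y$, Proposition 2 with $y'=y''=y$ gives equality.

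It remains to check the three conditions. With $\mu_i=N_i(x)/x_i^2$ we have

$$\frac{\partial P(s,x)}{\partial x_i}=-\mu_is_i+\lambda_i+\sum_j\Big[w^+_{ij}\frac{s_j}{x_j}+w^-_{ij}(1+x_j-s_j)+w^-_{ji}x_j\Big], \tag{3.3}$$

and this vanishes at $s=y$. Write $W(x)=V^+-V^-$, separating the terms in $w^+$ and $w^-$, and put $v_i=\mu_iy_i>0$. Then $V^+_{ij}v_j=w^+_{ij}y_j/x_j$ and $V^-_{ij}v_j=w^-_{ij}y_j$. Hence

$$v_i-\sum_jV^+_{ij}v_j\ \ge\ \lambda_i+\sum_jw^-_{ij}(1+x_j-y_j), \tag{3.4}$$

$$v_i-\sum_j(V^+_{ij}+V^-_{ij})v_j\ \ge\ \lambda_i+\sum_jw^-_{ij}(1+x_j-2y_j). \tag{3.5}$$

Under condition 1, the right side of 3.5 is nonnegative, and it is positive at every exit. Thus $(V^+_{ij}+V^-_{ij})v_j/v_i$ is a substochastic matrix in which, by (O2), every index leads to a row with sum less than 1. Its spectral radius is less than 1, and so is that of $|W(x)|\le V^++V^-$.

The same argument applied to 3.4 shows that $V^+$ always has spectral radius less than 1. Under condition 3, $|W(x)|$ agrees with $V^+$ on each strongly connected component of the network, which proves that case.

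Finally, $(y-x)\cdot\theta(x)$ vanishes at $x=y$ and has gradient $-\theta(y)$ there. By Lemma 1, therefore, $J(y)\ge0$, with equality exactly when $y$ solves 2.1, and in that case $x(y)=y$. In a stable network, $2y_i<1+x_i(y)$ thus holds at $y=q$. It holds nearby because $x(y)$ is smooth, by the implicit function theorem. □

**3.1 Relation to the Quadratic Error.** Consider a stable network, and treat vectors as rows. Differentiation gives $\partial\theta_j/\partial x_i=(\delta_{ij}-W_{ij})\mu_j$, and this matrix is invertible at $q$ since $q$ is regular. We may therefore use $\theta$ as the variable in 3.1. The corresponding $x$ is the solution $q(\lambda-\theta)$ of 2.1 with $\lambda$ replaced by $\lambda-\theta$. For $y$ near $q$, Theorem 1 becomes

$$C(y)=\max_{\theta\text{ near }0}\ \theta\cdot[\,y-q(\lambda-\theta)\,].$$

So the response of the network to inhibitory input determines the cost of its spontaneous fluctuations, to all orders.

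Now $q(\lambda-\theta)=q+\theta G+O(|\theta|^2)$, with $G=\text{diag}(q_i/D_i(q))\,[\mathrm I-W(q)]^{-1}$. The maximum is nondegenerate by Lemma 1, so $G+G^{\mathsf T}$ is positive definite and

$$C(y)=\tfrac12\,(y-q)\,[G+G^{\mathsf T}]^{-1}(y-q)^{\mathsf T}+O(|y-q|^3).$$

The usual error $\frac12\sum_ia_i(q_i-y_i)^2$ has the form of this leading term, with a diagonal matrix in place of the one supplied by the network.

**3.2 Rivalry above One Half.** A *rival pair* consists of two neurons with $\Lambda_1=\Lambda_2=\Lambda\in(0,1/4)$, with $w^-_{12}=w^-_{21}=1$, and with all other parameters zero.

**Theorem 2.** *For a rival pair,*

$$C(c,c)=J(c,c)\qquad\text{if }\ 0<c<\tfrac12+\sqrt\Lambda,$$

$$C(c,c)=J(1,2c-1)>J(c,c)\qquad\text{if }\ \tfrac12+\sqrt\Lambda<c<1.$$

In the second case the cost is attained by taking turns. For long periods one neuron is always excited, while the other is excited a fraction $2c-1$ of the time. We prove this for many coupled pairs at once.

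Fix $c$ in the second range and put $p=2c-1$, so that $\Lambda<p^2/4$. By continuity there is a $b\in(0,p/2)$ such that

$$\Lambda=\frac{4b^4}{p^2(2b+1-p)}.\qquad\text{Put}\qquad a=\frac{2b^2}{p(2b+1-p)}. \tag{3.6}$$

The inequality $b<p/2$ is equivalent to $a<b$. For a single pair,

$$P((1,p),x)=\Lambda/x_1+\Lambda p/x_2+2x_1x_2+(1-p)x_1 .$$

By 3.6, $\Lambda=a^2(2b+1-p)$ and $\Lambda p=2ab^2$. These equations say that the minimizer is $(a,b)$. Let $\alpha$ be the minimum value.

Now take $m$ numbered rival pairs. For neurons $i$ and $j$, with $i$ in an earlier pair than $j$, allow a coupling of strength $\eta_{ij}\ge0$ that carries both kinds of signal:

$$w^-_{ij}=\eta_{ij},\qquad w^+_{ij}=b\,\eta_{ij}.$$

Assume that the couplings are unchanged when the two neurons of every pair are exchanged simultaneously.

The network is open, since every neuron has external excitation and is an exit. It is also stable. Indeed $\Lambda<b$ and $r_j\ge1$ give $N_j\le bD_j$, so Brouwer's theorem yields a solution of 2.1 in $(0,b]^n$.

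A *pattern* $\sigma$ is a choice of one leader in each pair. Set $(y^\sigma_i,x^\sigma_i)=(1,a)$ for leaders and $(p,b)$ for the other neurons. Define

$$\Phi(\sigma)=\sum_{i,j}\eta_{ij}\,x^\sigma_i\,(x^\sigma_j+b/x^\sigma_j),\qquad C_0=R(c\mathbf 1)-m\alpha-\max_\sigma\Phi(\sigma).$$

**Lemma 2.** *There are $\kappa,\eta_0>0$, depending only on $c$ and $b$, with the following property. If the couplings into and out of each neuron sum to at most $3\eta$, where $0\le\eta\le\eta_0$, then*

$$C_0\le C(c\mathbf 1)\le C_0+\kappa m\eta^2 .$$

*Proof.* For the lower bound we use a minimum of exponentials, as is done in importance sampling (Dupuis *et al.* 2007). Let $u(k)=\min_\sigma(x^\sigma)^k$. Since $a<b$, a pair with potentials $k_1,k_2$ contributes the factor $a^{\max(k_1,k_2)}b^{\min(k_1,k_2)}$ to $u$.

Given $k$, choose $\sigma$ so that each leader has at least the potential of its partner. Then $u(k')/u(k)\le(x^\sigma)^{k'-k}$ for all $k'$. Each dual rate at $k$ is therefore at most its value in the table with $x=x^\sigma$.

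Consider the rates that belong to one pair, with leader 1, and put $\beta=\Lambda/b-a$. If $s_1=1$, they sum to at most

$$\Lambda/a+2ab+a+\beta s_2=\alpha+\beta(s_1+s_2-2c).$$

If $s_1=0$, both potentials vanish, and the rates sum to exactly $2ab+2a$. The right side above then equals $2ab+2a+\Lambda(1/a-1/b)$, which is larger.

The rates that belong to a coupling sum to at most

$$\eta_{ij}x^\sigma_i\,[\,x^\sigma_j+1+s_j(b/x^\sigma_j-1)\,]\ \le\ \eta_{ij}x^\sigma_i\,(x^\sigma_j+b/x^\sigma_j). \tag{3.7}$$

Adding up, we obtain $P_u(k)\le m\alpha+\beta\sum_i(s_i-c)+\max\Phi$. Proposition 1 gives $C(c\mathbf 1)\ge C_0$.

For the upper bound let $\sigma$ maximize $\Phi$. By symmetry the opposite pattern $\bar\sigma$ does too, and $(y^\sigma+y^{\bar\sigma})/2=c\mathbf 1$. Both vectors are regular, because the links among nonleaders form no cycle. By Proposition 2 it is enough to show, for every pattern, that

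$$\min_xP(y^\sigma,x)\ge m\alpha+\Phi(\sigma)-\kappa m\eta^2. \tag{3.8}$$

Write $x_i=x_i^\sigma e^{\xi_i}$, and let $\rho_l$ be the Euclidean norm of the two coordinates of $\xi$ in pair $l$. By Lemma 1, the terms of $P$ that belong to this pair sum to at least $\alpha+\kappa_1\min(\rho_l,\rho_l^2)$, for some $\kappa_1>0$.

The coupling terms form a convex function of $\xi$. Its value at $\xi=0$ is $\Phi(\sigma)$, because 3.7 is an equality at $s=y^\sigma$. Each of its partial derivatives there is $O(\eta)$, so it is at least $\Phi(\sigma)-\kappa_2\eta\sum_l\rho_l$. The constants $\kappa_1,\kappa_2$ depend only on $c$ and $b$. If $\kappa_2\eta\le\kappa_1$, then for all $\rho\ge0$,

$$\kappa_1\min(\rho,\rho^2)-\kappa_2\eta\rho\ \ge\ -\kappa_2^2\eta^2/(4\kappa_1).$$

This proves 3.8. □

*Proof of Theorem 2.* By uniqueness, $x(c,c)=(z,z)$ for some $z$, and 3.3 gives $\Lambda c=z^2(2z+1-c)$. The spectral radius of $|W|$ is $z^2/\Lambda$. If this is at least 1, then $c\ge2\sqrt\Lambda+1-c$. Hence $(c,c)$ is regular in the first range.

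In the second range, Lemma 2 with $m=1$ and $\eta=0$ gives $C(c,c)=J(1,p)$. By symmetry, $R(y)-P(y,(z,z))$ takes the same value at $y=(c,c)$ and at $y=(1,p)$. At the first point this value is $J(c,c)$. At the second it is less than $J(1,p)$, since $(z,z)\ne(a,b)$. □

**3.3 Complexity.** Each rival pair stores one bit, and Lemma 2 shows that the network optimizes over these bits. This leads to a reduction from the maximum cut problem. Two-phase gadgets were used in this way for spin systems by Sly (2010).

**Theorem 3.**

1. *For open networks and $y\in(0,1/2]^n$, the cost $C(y)$ is a convex function of the weights. For rational data it can be computed to within $\delta$ in time polynomial in the length of the data and in $\log(1/\delta)$.*
2. *Fix a rational $c\in(1/2,1)$. There is a $\gamma>0$ such that computing $C(c\mathbf 1)$ to within $\gamma n$ is NP-hard. This holds for stable open networks in which each neuron is linked with at most four others and all parameters come from a fixed finite set. Moreover, $C(c\mathbf 1)$ fails to be convex in the weights already for four neurons.*

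*Proof.* In part 1, $C=J$ by Theorem 1, and 3.1 is a maximum of affine functions of the weights. The proof of Lemma 1 confines $\log x(y)$ to a box whose side is polynomial in the length of the data. On this box $\log P(y,e^\xi)$ is convex, has Lipschitz constant at most 2, and can be evaluated to any precision in polynomial time. The ellipsoid method minimizes such a function in time polynomial in the data and in the number of digits required (Grötschel *et al.* 1988).

For part 2 take $b=p/4$, and define $\Lambda$ and $a$ by 3.6. These numbers are rational, and $\Lambda<p^2/4$ since the expression for $\Lambda$ increases with $b$. We use the following result of Berman and Karpinski (1999): for some $\delta_0>0$, it is NP-hard to estimate to within $\delta_0m$ the maximum cut of a graph with $m$ vertices and maximum degree 3.

Given such a graph, use one rival pair for each vertex. For each edge, couple the two first neurons and the two second neurons, each with strength $\eta$. A pattern divides the vertices according to whether the first or the second neuron leads. An uncut edge contributes $\eta(a^2+b^2+2b)$ to $\Phi$, and a cut edge contributes $\eta(a+2ab+b^2/a)$. The second exceeds the first by $\eta\Delta$, where

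$$\Delta=(b-a)^2(1-a)/a>0 .$$

By Lemma 2, $C(c\mathbf 1)$ equals a known rational number minus $\eta\Delta$ times the maximum cut, with error at most $\kappa m\eta^2$. Fix a positive rational $\eta\le\min(\eta_0,\delta_0\Delta/(2\kappa))$, and let $\gamma=\eta\Delta\delta_0/4$. Since $n=2m$, an estimate of $C(c\mathbf 1)$ to within $\gamma n$ gives the maximum cut to within $\delta_0m$.

For the last assertion take two pairs. Couple them either as above, or crosswise (first to second and second to first). The two networks have the same $C_0$. Their average has the same $R$, but its $\Phi$ is constant, and $\max\Phi$ is smaller by $\eta\Delta/2$. If $\eta\le\eta_0$ and $2\kappa\eta^2<\eta\Delta/2$, Lemma 2 shows that the average has a larger cost than either network. □

## 4 Learning to Make the Desired Outputs Probable

Let $n\ge2$, and consider examples $\nu=1,\ldots,K$, with inputs $(\Lambda_\nu,\lambda_\nu)$, $\Lambda_\nu\ne0$, and desired outputs $y_\nu\in(0,1)^n$. We take all weights $w^\pm_{ij}$, $i\neq j$, to be positive, so that the network is open for every input. Put

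$$L(w)=\sum_\nu J_\nu(y_\nu),$$

where the subscript indicates the input. The function $L$ is convex, and it vanishes exactly when every example is learned. If no desired value exceeds $1/2$, it is the total cost of holding the $K$ desired outputs in independent runs.

Other convex objectives can be built from the residuals of 2.1, as in nonnegative least squares learning (Timotheou 2016). The objective $L$ is the one that measures the probability of success, and it can be minimized without a step size. Choose any positive weights $w^{(0)}$ and repeat the following steps.

1. For each example, compute the minimizer $x_\nu$ of $P_\nu(y_\nu,\cdot)$.
2. Replace the weights by

$$w^+_{ij}\,\frac{\sum_\nu x_{\nu i}\,y_{\nu j}/x_{\nu j}}{\sum_\nu y_{\nu i}}\qquad\text{and}\qquad w^-_{ij}\,\frac{\sum_\nu x_{\nu i}\,(1+x_{\nu j}-y_{\nu j})}{\sum_\nu y_{\nu i}} .$$

The weights stay positive, and step 2 uses only quantities attached to the two ends of a link.

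**Theorem 4.** *The values $L(w^{(t)})$ are nonincreasing. For every positive weight vector $v$ there is a constant $\kappa_v$ such that $L(w^{(t)})\le L(v)+\kappa_v/(t+1)$ for all $t$. In particular, $L(w^{(t)})$ tends to $\inf L$.*

*Proof.* We follow the pattern of Csiszár and Tusnády (1984). Index the weights by $e$, and put $\tau_e=\sum_\nu y_{\nu i}$ when $e$ leaves neuron $i$. Then

$$L(w)=\text{const}+\sum_e\tau_ew_e-\Pi(w),\qquad \Pi(w)=\sum_\nu\min_xP_\nu(y_\nu,x).$$

By Lemma 1, $\Pi$ is smooth, and the update $w\mapsto w'$ is given by $\tau_ew'_e=w_e\,\partial\Pi/\partial w_e$.

As a minimum of affine functions, $\Pi$ is concave in $w$. It is also convex in $\log w$, because $P$ is jointly convex in $(\log w,\log x)$. For all positive $w$ and $z$ it follows that

$$\sum_e\tau_ew'_e\log\frac{z_e}{w_e}\ \le\ \Pi(z)-\Pi(w)\ \le\ \sum_e\tau_ew'_e\Big(\frac{z_e}{w_e}-1\Big). \tag{4.1}$$

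Let $d(z,w)=\sum_e\tau_e[z_e\log(z_e/w_e)-z_e+w_e]\ge0$. The left inequality with $z=w'$ gives $L(w)-L(w')\ge d(w',w)\ge0$.

Next take $z_e=v_ew_e/w'_e$. Apply the right inequality at $w$ and the left inequality at $v$, whose update is $v'$. This gives

$$L(w)-L(v)\ \le\ \sum_e\tau_e\Big[w_e-w'_e+v'_e\log\frac{w'_e}{w_e}\Big]=d(v',w)-d(v',w').$$

Summing over the first $t+1$ iterates and using monotonicity proves the bound, with $\kappa_v=d(v',w^{(0)})$. □

The theorem requires a desired value at every neuron. We make no claim of global convergence when some neurons are hidden.

## Appendix: Bounds on the Probability of Holding an Output

Write $|k|=\sum_ik_i$, and let $\bar R=R(\mathbf 1)$ be the largest jump rate of the RN. The density of a trajectory on $[0,T]$ is the product of its jump rates times $\exp(-\int R\,dt)$. Reverse a trajectory that goes from $k$ to $k'$, and compute its density for the dual chain $\tilde k$ of $u$. The ratios of $u$ telescope, and $P_u$ replaces $R$. Hence, for any set $A$ of trajectories,

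$$\text{Prob}_k[A,\ k(T)=k']=\frac{u(k')}{u(k)}\ \tilde{\mathrm E}_{k'}\Big[e^{-\int_0^T(R-P_u)\,dt};\ \text{reversed path in }A,\ \tilde k(T)=k\Big]. \tag{A.1}$$

*Proof of Proposition 1.* This is a test function bound in the manner of Donsker and Varadhan (1975). Since $R-\ell$ is affine, its integral along a trajectory is $T(R-\ell)(B(T)/T)$. Fix $\gamma>0$, and sum A.1 with $k=0$ over $|k'|\le\gamma T$. There are polynomially many terms, and $\log u$ is Lipschitz, so

$$\text{Prob}[A_T(y,\varepsilon),\ |k(T)|\le\gamma T]\le\exp\{-T[R(y)-\ell(y)-O(\varepsilon+\gamma)]+o(T)\}.$$

To treat larger final states, put $\delta=3\varepsilon/(1-\max_iy_i)$, and take $\varepsilon$ so small that $\delta<\min(1,\gamma/\bar R)$. On $A_T(y,\varepsilon)$, neuron $i$ is excited for at most $y_i\delta T+2\varepsilon T<\delta T$ of the last $\delta T$ units of time. Each potential therefore vanishes at some moment of this period. A jump of the RN raises at most one potential, by one unit, so $|k(T)|$ is at most the number of jumps in the period. This number is dominated by a Poisson variable of mean $\bar R\delta T$. Thus

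$$\text{Prob}[A_T(y,\varepsilon),\ |k(T)|>\gamma T]\le(e\bar R\delta/\gamma)^{\gamma T}.$$

For fixed $\gamma$, the decay rate of this bound tends to infinity as $\varepsilon\to0$. Let $T\to\infty$, then $\varepsilon\to0$, and then $\gamma\to0$. □

*Proof of Proposition 2.* We first show that for every regular $y\in(0,1]^n$ and every $\varepsilon>0$,

$$\text{Prob}_0[A_T(y,\varepsilon),\ k(T)=0]\ \ge\ e^{-TJ(y)-o(T)}. \tag{A.2}$$

Let $x=x(y)$ and $S=\{i:y_i<1\}$. Start the dual chain of $u(k)=x^k$ at the state $k^0$ whose coordinates are $0$ in $S$ and $\lceil T^{2/3}\rceil$ outside $S$.

By the table, the drift of $\tilde k_i$ is $x_i\,\partial P(s,x)/\partial x_i$. Expression 3.3 is affine in $s$ and vanishes at $s=y$. Reading off its coefficients, we see that it equals $\sum_j(\delta_{ij}-W_{ij})\mu_j(y_j-s_j)$, where $W=W(x)$. Let $\tilde B_j$ be the excitation times of the dual chain, and put $Z_j(t)=\mu_j[ty_j-\tilde B_j(t)]$. Then

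$$\frac{\tilde k_i(t)-k^0_i}{x_i}=M_i(t)+Z_i(t)-\sum_jW_{ij}Z_j(t), \tag{A.3}$$

where $M_i$ is a martingale starting at zero. Jumps and rates are bounded, so by Doob's inequality there is an event of probability at least $1/2$ on which all $|M_i(t)|$, $t\le T$, are $O(\sqrt T)$. We work on this event.

Let $T'$ be the smaller of $T$ and the first time that a coordinate outside $S$ vanishes. A star will denote the supremum of the absolute value on $[0,T']$. For $j\notin S$ we have $Z_j^*=0$.

For the other coordinates we use the argument of Harrison and Reiman (1981). For $i\in S$ put $U_i=\sum_jW_{ij}Z_j-M_i$. By A.3, $Z_i\ge U_i$, with equality whenever $\tilde k_i=0$. Moreover, $Z_i$ is continuous, and it decreases while $\tilde k_i>0$. Since $\tilde k_i(0)=0$, it follows that

$$Z_i^*\le U_i^*\le M_i^*+\sum_{j\in S}|W_{ij}|\,Z_j^*,\qquad i\in S.$$

By regularity, the restriction of $\mathrm I-|W|$ to $S$ has a nonnegative inverse. Hence every $Z_i^*$ is $O(\sqrt T)$. By A.3, $\tilde k$ stays within $O(\sqrt T)$ of $k^0$ on $[0,T']$, which forces $T'=T$ when $T$ is large.

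On our event, then, the dual trajectory and its reversal both hold $y$ with tolerance $O(T^{-1/2})$. Also $\int_0^T(R-P_u)\,dt=TJ(y)+O(\sqrt T)$. There are polynomially many possible endpoints, all of size $O(T^{2/3})$. For one of them, say $k^1$, equation A.1 gives

$$\text{Prob}_{k^1}[A_T(y,\varepsilon/2),\ k(T)=k^0]\ \ge\ e^{-TJ(y)-o(T)}.$$

By (O1) and (O2), the RN can pass from $0$ to $k^1$, and from $k^0$ to $0$, in $O(T^{2/3})$ jumps. If $\omega$ is its smallest positive transition rate, it makes exactly a prescribed feasible sequence of $h$ jumps in unit time with probability at least $e^{-\bar R}\omega^h/h!$. For $h=O(T^{2/3})$ this is $e^{-o(T)}$. Adding one such passage at each end proves A.2 with $T+2$ in place of $T$.

Finally, fix an integer $h\ge1/\varepsilon$, and divide $[0,T]$ into $2h$ equal periods. Apply A.2 in each period with tolerance $\varepsilon/2$, alternately for $y'$ and $y''$. The resulting trajectories satisfy

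$$|B_i(t)-t(y'_i+y''_i)/2|\le\varepsilon T/2+T/(2h)\le\varepsilon T .$$

By the Markov property, their total probability is at least $\exp\{-T[J(y')+J(y'')]/2-o(T)\}$. □

**Remark.** Suppose that $y\in(0,1)^n$ is regular and that all $x_i(y)<1$, as happens near the steady state of a stable network. Then $\sum_kx^k$ is finite, and A.1 can be summed over all final states at once. In this case $J(y)$ is also the exact rate for the weaker requirement that only the final average $B(T)/T$ be close to $y$.
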